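# Inertial splitting for operators of pseudocontractive and accretive types: convergence without convexity and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial viscosity algorithm of Luo, Tan and Li for finding a fixed point of a strict pseudocontraction $T$ that is also a zero of a sum $A+B$ of accretive operators. Suppose that such a point exists and that the constraint set contains the domain of $A$. We prove strong convergence in every $q$-uniformly smooth Banach space, with no convexity assumption on the norm and with weaker parameter conditions. Of $B$ we require only that $I-\gamma B$ be nonexpansive. For explicit parameters, with inertial steps and errors of size $O(n^{-2})$, both residuals of the last iterate are $O(n^{-1/q})$. More precisely, an inclusion residual $s$ and a fixed point residual $t\ge s$ are reached in $O(1/(st^{q-1}))$ steps. For this class of problems on $\ell_q$, no deterministic or randomized oracle method has a better worst-case order. We also determine the optimal order for common fixed points of two nonexpansive mappings on $L_p[0,1]$, $1<p<\infty$.

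**Keywords:** Inertial algorithm; accretive operator; strict pseudocontraction; strong convergence; oracle complexity

**MSC:** 47H06; 47H09; 47J25; 90C60

## 1. Introduction

Throughout, $E$ is a real Banach space and $q>1$. We write $j_q(x)$ for a functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. It is unique when $E$ is smooth. For $U\subset E$, a mapping $B:U\to E$ is *$\alpha$-inverse strongly accretive* if
$$\langle Bx-By,j_q(x-y)\rangle\ge\alpha\|Bx-By\|^q,\qquad x,y\in U.$$
A mapping $T:U\to E$ is a *$\kappa$-strict pseudocontraction* if $I-T$ is $\kappa$-inverse strongly accretive. Given also an $m$-accretive operator $A$, with resolvent $J^A_\gamma=(I+\gamma A)^{-1}$, we consider the problem
$$\text{find } x \text{ such that } x=Tx \text{ and } 0\in Ax+Bx. \tag{1}$$
An approximate solution has two residuals: the *fixed point residual* $\|x-Tx\|$ and the *inclusion residual* $\|x-J_\gamma^A(x-\gamma Bx)\|$.

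Strongly convergent methods for such problems usually rest on Halpern's anchoring [1] or on its viscosity form, due to Moudafi [2]. Qin, Cho and Yao [3] gave a splitting method for (1), and Cholamjiak and Shehu [4] studied inertial splitting for the inclusion alone. Luo, Tan and Li [5, Theorem 3.2] proved strong convergence of an inertial viscosity algorithm for (1). They assume that $E$ is uniformly convex and $q$-uniformly smooth and that five parameter sequences have bounded variation. They give no rate.

For one nonexpansive mapping, rates are well understood. Anchored iterations have residual $O(1/n)$ [6–8], also with suitable errors [9], and this order is optimal for deterministic methods in Hilbert space [10]. Lower bounds for a single mapping in $\ell_p$ norms are studied in [11]. For two nonexpansive mappings, the closest result known to us is that of Leuştean and Pinto [12]. They bound both residuals of an alternating Halpern–Mann iteration under uniform convexity and obtain $O(n^{-1/2})$ in CAT(0) spaces. We know of no earlier result showing that the loss against $1/n$ is unavoidable.

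This paper improves [5, Theorem 3.2] in three ways. The first two assume that the constraint set contains the domain of $A$. This holds in the setting of [5] whenever $T$ and $B$ are defined on all of $E$.

1. **Convergence (Theorem 3.1).** Uniform convexity is removed, and strict convexity is not needed either. The five variation conditions are replaced by $\gamma_{n+1}-\gamma_n\to0$, and the weight on $T$ may tend to zero. Inverse strong accretivity of $B$ is weakened to nonexpansiveness of $I-\gamma B$.
2. **Rates (Theorem 3.2 and Corollary 3.1).** For explicit parameters, both residuals of the last iterate are $O(n^{-1/q})$. Tuning one parameter gives inclusion residual $s$ and fixed point residual $t\ge s$ in $O(1/(st^{q-1}))$ steps.
3. **Optimality (Theorem 4.1).** For our class of problems on $\ell_q$, this two-parameter bound is optimal among all methods, including randomized ones. Under the narrower hypotheses of [5], it is optimal for $q=2$. For $q<2$ it is optimal under those hypotheses up to a logarithm, among methods using resolvent parameters $\gamma\le1$.

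Theorem 4.2 gives the corresponding optimal order for two nonexpansive mappings on $L_p[0,1]$.

Section 2 collects the tools. Section 3 proves convergence and the rates. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

If $A$ is $m$-accretive, then $J_\gamma^A$ is a nonexpansive mapping of $E$ into $\operatorname{dom}A$. In a uniformly smooth space, $j_q$ is uniformly continuous on bounded sets. In every space,
$$\|u+v\|^q\le\|u\|^q+q\langle v,j_q(u+v)\rangle. \tag{2}$$
We use two inequalities of Xu [13]. If $E$ is $q$-uniformly smooth, there is $\nu_q>0$ such that
$$\|u+v\|^q\le\|u\|^q+q\langle v,j_q(u)\rangle+\nu_q\|v\|^q. \tag{3}$$
If $E$ is $q$-uniformly convex, there is $c>0$ such that
$$\|\tfrac12(u+v)\|^q\le\tfrac12\|u\|^q+\tfrac12\|v\|^q-c\|u-v\|^q. \tag{4}$$
For $1<p<\infty$, the spaces $L_p$ and $\ell_p$ are $\min\{p,2\}$-uniformly smooth and $\max\{p,2\}$-uniformly convex.

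Put $F=I-T$ and $T_\epsilon=I-\epsilon F$. We say that $T:U\to E$ has **property (S)**, with constants $\mu>0$ and $\bar\epsilon\in(0,1]$, if
$$\|T_\epsilon x-T_\epsilon y\|^q\le\|x-y\|^q-\mu\epsilon\|Fx-Fy\|^q,\qquad x,y\in U,\quad 0<\epsilon\le\bar\epsilon. \tag{S}$$
This is the only property of $T$ that our proofs use.

**Lemma 2.1.**

(a) *Let $E$ be $q$-uniformly smooth. A $\kappa$-strict pseudocontraction has property (S) whenever $\bar\epsilon\le1$ and $\mu:=q\kappa-\nu_q\bar\epsilon^{\,q-1}>0$. If $B$ is $\alpha$-inverse strongly accretive, then $I-\gamma B$ is nonexpansive for $0<\gamma\le(q\alpha/\nu_q)^{1/(q-1)}$.*

(b) *Let $E$ be $q$-uniformly convex. Every nonexpansive mapping has property (S) with $\bar\epsilon=1/2$ and $\mu=2c$.*

**Proof.** For (a), apply (3) with $u=x-y$ and $v=-\epsilon(Fx-Fy)$ or $v=-\gamma(Bx-By)$. For (b), inequality (4) gives (S) at $\epsilon=1/2$. The remaining values follow from $T_\epsilon=(1-2\epsilon)I+2\epsilon T_{1/2}$ and convexity of $\|\cdot\|^q$. ∎

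The next two lemmas are standard.

**Lemma 2.2.** *Let $A$ be $m$-accretive and let $I-\bar\gamma B$ be nonexpansive on $U$. For $0<\gamma\le\bar\gamma$, the mapping $M_\gamma=J_\gamma^A(I-\gamma B)$ is nonexpansive and has fixed point set $(A+B)^{-1}(0)$. Moreover,*
$$\|M_\gamma x-M_{\gamma'}x\|\le|1-\gamma'/\gamma|\,\|x-M_\gamma x\|,\qquad x\in U,\quad \gamma,\gamma'\in(0,\bar\gamma]. \tag{5}$$

**Proof.** The mapping $I-\gamma B$ is a convex combination of $I$ and $I-\bar\gamma B$, so $M_\gamma$ is nonexpansive. The equation $y=M_\gamma x$ means $(x-y)/\gamma-Bx\in Ay$. This identifies the fixed points. It also gives
$$y=J^A_{\gamma'}\big(x-\gamma'Bx-(1-\gamma'/\gamma)(x-y)\big),$$
and (5) follows. ∎

**Lemma 2.3.** *Let $E$ be uniformly smooth and let $S:E\to E$ be nonexpansive with a fixed point. There is a nonexpansive retraction $\Pi:E\to\operatorname{Fix}(S)$ such that*
$$\limsup_{k\to\infty}\langle u-\Pi u,j_q(y_k-\Pi u)\rangle\le0$$
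*for every $u\in E$ and every bounded sequence $\{y_k\}$ with $y_k-Sy_k\to0$.*

**Proof.** By Reich's theorem [14], the solution of $y^t=tu+(1-t)Sy^t$ converges strongly to $\Pi u$ as $t\downarrow0$, where $\Pi$ is the sunny nonexpansive retraction onto $\operatorname{Fix}(S)$. Subtract $y_k$ from this equation and pair with $j_q(y^t-y_k)$. This gives
$$t\langle u-y^t,j_q(y_k-y^t)\rangle\le\|Sy_k-y_k\|\,\|y^t-y_k\|^{q-1}.$$
Divide by $t$, let $k\to\infty$, and then let $t\downarrow0$, using the uniform continuity of $j_q$ on bounded sets. ∎

**Lemma 2.4 (Cominetti, Soto and Vaisman [15]).** *Let $C$ be a bounded convex subset of a normed space and let $S:C\to C$ be nonexpansive. Let $y_0\in C$ and $y_i=(1-\alpha_i)y_{i-1}+\alpha_iSy_{i-1}$, with $\alpha_i\in(0,1)$. Then*
$$\|y_m-Sy_m\|\le\operatorname{diam}(C)\Big(\pi\sum_{i=1}^m\alpha_i(1-\alpha_i)\Big)^{-1/2}.$$

## 3. Main results

We use the following assumptions on the problem and on the parameters.

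**Condition 3.1.** The sets $D\subset U\subset E$ are nonempty, closed and convex, and $Q:E\to D$ is a nonexpansive retraction. In addition:

- (i) $A$ is $m$-accretive, $B:U\to E$, and $I-\bar\gamma B$ is nonexpansive for some $\bar\gamma>0$;
- (ii) $T:U\to E$ has property (S);
- (iii) $f:D\to E$ is $h$-Lipschitz with $0\le h<1$;
- (iv) $\Omega:=D\cap\operatorname{Fix}(T)\cap(A+B)^{-1}(0)\neq\emptyset$.

**Condition 3.2.** The numbers $\eta_n,\sigma_n,\rho_n\in(0,1)$ have sum $1$, and:

- (i) $\eta_n\to0$, $\sum\eta_n=\infty$ and $\liminf\rho_n\sigma_n>0$;
- (ii) $0<\epsilon_n\le\bar\epsilon$ and $\eta_n/\epsilon_n\to0$;
- (iii) $0<\inf\gamma_n\le\sup\gamma_n\le\bar\gamma$ and $\gamma_{n+1}-\gamma_n\to0$;
- (iv) $\theta_n\ge0$, $\theta_n/\eta_n\to0$, and the errors $e_n\in E$ satisfy $\sum\|e_n\|<\infty$.

The iteration is that of [5, Algorithm 3].

> **Algorithm 1.**
>
> **Initialization.** Take $x_0,x_1\in D$.
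>
> **Step 1.** Choose $\delta_n\ge0$ such that $\delta_n\|x_n-x_{n-1}\|\le\theta_n$ and
> $$p_n=x_n+\delta_n(x_n-x_{n-1})\in U.$$
>
> **Step 2.** Put
> $$x_{n+1}=Q\big(\eta_nf(x_n)+\sigma_nJ^A_{\gamma_n}(p_n-\gamma_nBp_n+e_n)+\rho_nT_{\epsilon_n}p_n\big).$$
>
> **Step 3.** Increase $n$ by one and return to Step 1.

**Remark 3.1.** The requirement $p_n\in U$ is implicit in [5], since $T$ and $B$ are evaluated at $p_n$. Write $M_n=M_{\gamma_n}$, $T_n=T_{\epsilon_n}$ and
$$u_n=\eta_nf(x_n)+\sigma_nM_nx_n+\rho_nT_nx_n.$$
Nonexpansiveness gives
$$\|x_{n+1}-Qu_n\|\le\theta_n+\|e_n\|. \tag{6}$$
Consequently, for $z\in\Omega$,
$$\|x_{n+1}-z\|\le(1-(1-h)\eta_n)\|x_n-z\|+\eta_n\|f(z)-z\|+\theta_n+\|e_n\|. \tag{7}$$

**Theorem 3.1.** *Let $E$ be uniformly smooth and let Conditions 3.1 and 3.2 hold. Assume that*

(a) *$\operatorname{dom}A\subset D$, or*

(b) *$E$ is uniformly convex.*

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique $x^*\in\Omega$ satisfying*
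$$\langle f(x^*)-x^*,j_q(y-x^*)\rangle\le0\qquad\text{for all }y\in\Omega. \tag{8}$$

**Proof.** As in Maingé's method [16], we estimate residuals only along selected subsequences. Here they are the subsequences along which $\|x_n-x^*\|$ approaches its upper limit.

*Step 1. We construct $x^*$.* The mapping $S=\frac13(I+M_{\bar\gamma}+T_{\bar\epsilon})Q$ is nonexpansive on $E$ and fixes every point of $\Omega$.

Conversely, let $x=Sx$, $y=Qx$ and $z\in\Omega$. The vectors $y-z$, $M_{\bar\gamma}y-z$ and $T_{\bar\epsilon}y-z$ have norm at most $\|x-z\|$, and their mean is $x-z$. Hence all three have norm $\|x-z\|$, and (S) gives $Ty=y$.

In case (a), it follows that $x=\frac23y+\frac13M_{\bar\gamma}y\in D$. So $x=y$, and then $M_{\bar\gamma}x=x$. In case (b), strict convexity shows that all three vectors equal $x-z$. In both cases, $\operatorname{Fix}(S)=\Omega$.

Let $\Pi$ be given by Lemma 2.3, and let $x^*$ be the fixed point of the contraction $\Pi f$ on the closed set $\Omega$. Lemma 2.3 applied to constant sequences gives (8). If $x'$ also satisfies (8), adding the two inequalities gives $\|x^*-x'\|^q\le h\|x^*-x'\|^q$. Thus $x'=x^*$.

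*Step 2. We derive the basic inequality.* By (7) and Condition 3.2(iv), $\{x_n\}$ is bounded, and therefore so is $\{u_n\}$. Put
$$a_n=\|x_n-x^*\|^q,\qquad b_n=\langle f(x^*)-x^*,j_q(u_n-x^*)\rangle.$$
Apply (2) to $u_n-x^*$ with $v=\eta_n(f(x^*)-x^*)$. Convexity of $\|\cdot\|^q$ and (S) then yield
$$\|u_n-x^*\|^q\le(1-(1-h)\eta_n)a_n-\mu\rho_n\epsilon_n\|Fx_n\|^q+q\eta_nb_n.$$
By (6), there is a constant $C$ with $a_{n+1}\le\|u_n-x^*\|^q+C(\theta_n+\|e_n\|)$. Hence
$$a_{n+1}\le a_n-\eta_ng_n+C\|e_n\|, \tag{9}$$
where
$$g_n=(1-h)a_n+\mu\rho_n\frac{\epsilon_n}{\eta_n}\|Fx_n\|^q-qb_n-C\frac{\theta_n}{\eta_n}.$$
In particular,
$$a_{n+1}+\mu\rho_n\epsilon_n\|Fx_n\|^q\le a_n+o(1). \tag{10}$$
Let $L=\limsup a_n$.

*Step 3. If $a_{n_k}\to L$, then $x_{n_k}-M_{n_k}x_{n_k}\to0$.* By (10) and induction on $i$, we have $a_{n_k-i}\to L$ for each fixed $i\ge0$.

Fix $i\ge1$ and let $n=n_k-i$. Since $\liminf\rho_n>0$, inequality (10) gives $\epsilon_n\|Fx_n\|^q\to0$ as $k\to\infty$. Since $\epsilon_n\le1$, we get $T_nx_n-x_n\to0$. Thus
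$$u_n=(1-\sigma_n)x_n+\sigma_nM_nx_n+o(1),\qquad n=n_k-i. \tag{11}$$

In case (a), the convex combination in (11) lies in $D$, so $Q$ fixes it. By (5), (6) and Condition 3.2(iii),
$$x_{n+1}=(1-\sigma_n)x_n+\sigma_nM_{n_k}x_n+o(1),\qquad n=n_k-i. \tag{12}$$
Let $R=\sup_n\|x_n-x^*\|$. The mapping $M_{n_k}$ preserves the set $\{x\in D:\|x-x^*\|\le R\}$.

Fix $m$. Starting at $x_{n_k-m}$, perform $m$ steps of the recursion (12) without the error terms. By nonexpansiveness, the resulting point differs from $x_{n_k}$ by $o(1)$. Put $c_0=\liminf\sigma_n(1-\sigma_n)>0$. Lemma 2.4 gives
$$\limsup_{k\to\infty}\|x_{n_k}-M_{n_k}x_{n_k}\|\le\frac{2R}{\sqrt{\pi c_0m}}.$$
Letting $m\to\infty$ proves the claim.

In case (b), take $n=n_k-1$. Both $\|x_n-x^*\|$ and $\|u_n-x^*\|$ tend to $L^{1/q}$, while $\|M_nx_n-x^*\|\le\|x_n-x^*\|$. Uniform convexity and (11) give $M_nx_n-x_n\to0$. Then $x_{n+1}-x_n\to0$ by (6), and the claim follows from (5).

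*Step 4. If $a_{n_k}\to L$, then $\liminf g_{n_k}\ge(1-h)L$.* It suffices to consider subsequences on which $g_{n_k}$ is bounded above. On such a subsequence $Fx_{n_k}\to0$, because $\epsilon_n/\eta_n\to\infty$. Together with Step 3 and (5), this gives
$$x_{n_k}-Sx_{n_k}\to0,\qquad u_{n_k}-x_{n_k}\to0.$$
Lemma 2.3 and the uniform continuity of $j_q$ yield $\limsup b_{n_k}\le0$. The claim follows from the definition of $g_n$.

*Step 5. We show that $L=0$.* Suppose $L>0$. By Step 4, there are $c_1>0$ and $n_0$ such that
$$n\ge n_0\ \text{ and }\ a_n\ge L-c_1\quad\Longrightarrow\quad g_n\ge c_1.$$
Since $\sum\eta_n=\infty$, inequality (9) shows that $a_n<L-c_1$ infinitely often.

For large $n$ with $a_n\ge L-c_1$, let $m<n$ be the last index with $a_m<L-c_1$. Then $m\to\infty$ as $n\to\infty$. By (9) and (10),
$$a_n\le a_{m+1}+C\sum_{i>m}\|e_i\|\le L-c_1+o(1).$$
This contradicts the definition of $L$. Hence $x_n\to x^*$. ∎

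**Remark 3.2.** Theorem 3.1 contains [5, Theorem 3.2]. To see this, take for $D$ the set $U\cap V$ of that paper, use Lemma 2.1(a), and discard finitely many steps. Case (a) covers all $q$-uniformly smooth spaces, including those whose unit sphere contains segments.

The condition $\eta_n=o(\epsilon_n)$ cannot be weakened to $\eta_n=O(\epsilon_n)$. Take $E=D=\mathbb R$, $A=B=T=0$, $f\equiv1$, $\sigma_n=\rho_n$ and $\epsilon_n=\eta_n$, with no inertia or errors. Then $x_{n+1}=x_n+\eta_n(1-(1+\rho_n)x_n)$ tends to $2/3$, although $\Omega=\{0\}$.

We turn to rates. The explicit estimates below need neither smoothness nor convexity of the norm.

**Theorem 3.2.** *Let Condition 3.1 hold with $\operatorname{dom}A\subset D$. Fix $\gamma\in(0,\bar\gamma]$, $\epsilon\in(0,\bar\epsilon]$ and $K\ge0$, and put $\beta=2/(1-h)$. Run Algorithm 1 with*
$$\eta_n=\frac{\beta}{n+\beta},\qquad\sigma_n=\rho_n=\frac{1-\eta_n}2,\qquad\gamma_n=\gamma,\qquad\epsilon_n=\epsilon,\qquad\theta_n+\|e_n\|\le K\eta_n^2.$$
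*For $z\in\Omega$, let*
$$R=\max\Big\{\|x_1-z\|,\frac{\|f(z)-z\|+K}{1-h}\Big\}.$$
*Then, for every $n\ge1$,*
$$\|x_n-Tx_n\|\le R\Big(\frac{22q\,\eta_n}{\mu\epsilon}\Big)^{1/q},\qquad\|x_n-M_\gamma x_n\|\le22R\eta_n+\epsilon\|x_n-Tx_n\|. \tag{13}$$
*If $E$ is uniformly smooth, then also $x_n\to x^*$, and for each fixed problem both residuals are $o(n^{-1/q})$.*

**Proof.** Put $W=\frac12(M_\gamma+T_\epsilon)$, so that $u_n=\eta_nf(x_n)+(1-\eta_n)Wx_n$.

*Step 1. We bound the residual of $QW$.* This step follows Sabach and Shtern [6]. By (7) and induction, $\|x_n-z\|\le R$. Hence $\|Wx_n-z\|\le R$ and $\|f(x_n)-z\|\le R$. Also $K\le(1-h)R$, that is, $K\beta\le2R$.

Let $\Delta_n=\|x_{n+1}-x_n\|$ and $m=n+\beta$. By (6),
$$\begin{aligned}\Delta_{n+1}&\le(1-(1-h)\eta_{n+1})\Delta_n+2R(\eta_n-\eta_{n+1})+K(\eta_n^2+\eta_{n+1}^2)\\&\le\frac{m-1}{m+1}\Delta_n+\frac{8\beta R}{m(m+1)}.\end{aligned}$$
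Here we used $\eta_n^2+\eta_{n+1}^2\le3\beta^2/(m(m+1))$. Since $\Delta_1\le2R\le8R\eta_1$, induction gives $\Delta_n\le8R\eta_n$. Therefore
$$\|x_n-QWx_n\|\le\Delta_n+K\eta_n^2+\|u_n-Wx_n\|\le11R\eta_n. \tag{14}$$

*Step 2. We separate the two residuals.* Let $x\in D$. By convexity and (S),
$$\|QWx-z\|^q\le\|Wx-z\|^q\le\|x-z\|^q-\tfrac12\mu\epsilon\|Fx\|^q.$$
Consequently,
$$\tfrac12\mu\epsilon\|Fx\|^q\le q\|x-z\|^{q-1}\|x-QWx\|. \tag{15}$$
Next, $y=\frac12(x+M_\gamma x)$ belongs to $D$, so $\|QWx-y\|\le\|Wx-y\|=\frac\epsilon2\|Fx\|$. Thus
$$\|x-M_\gamma x\|=2\|x-y\|\le2\|x-QWx\|+\epsilon\|Fx\|. \tag{16}$$
Inequalities (14)–(16) prove (13).

If $E$ is uniformly smooth, Theorem 3.1 applies. Taking $z=x^*$ in (15) gives $\|Fx_n\|^q=o(1/n)$, and (16) finishes the proof. ∎

Call $x$ an **$(s,t)$-solution** if $\|x-M_\gamma x\|\le s$ and $\|x-Tx\|\le t$.

**Corollary 3.1.** *In Theorem 3.2, suppose that $\|x_1-z\|\le1$ for some $z\in\Omega$, and let $0<s\le t\le1$. Take $f\equiv x_1$, $h=K=0$ and $\epsilon=\bar\epsilon s/(2t)$. Then $x_n$ is an $(s,t)$-solution whenever*
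$$n\ge\frac{88\max\{1,q/(\mu\bar\epsilon)\}}{s\,t^{q-1}}.$$

**Proof.** Here $R\le1$ and $\eta_n\le2/n$. The first bound in (13) is at most $t$, and each term of the second is at most $s/2$. ∎

## 4. Worst-case examples

We now show that Corollary 3.1 has the best possible order. In this section $D=U=E$, and the inclusion residual is measured with $\gamma=1$.

A *query* is a pair $(x,\gamma)\in E\times(0,\infty)$, and its *answer* is $(Tx,Bx,J_\gamma^Ax)$. A *method with $N$ queries* chooses each query, and finally an output in $E$, as a function of the previous answers and a random seed. We assume only that, on each problem, these choices are measurable in the seed. Queries need not be bounded or lie in the span of earlier answers.

The examples are cyclic shifts whose coordinates can be discovered only a few at a time. Resisting oracles go back to Nemirovsky and Yudin [17]. Shifts are used for a single mapping in [8,10], and chains that ignore small coordinates are used in [18]. We add a second mapping that prescribes a block of $k$ coordinates. Varying $k$ produces the trade-off between the two residuals.

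Fix integers $1\le k<d$. A *chain* is an increasing sequence $\mathbf i=(i_1,\dots,i_d)$ of positive integers with $i_j=j$ for $j\le k$.

**Lemma 4.1.** *Let a problem be assigned to every chain. Let $m\ge1$ be an integer and let $\lambda:E\to\{0,1,\dots\}$ be Borel. Assume the following for all permitted queries.*

> (L) *If $k\le r\le d-m$ and $i_{r+1}>\lambda(x)$, then the answer to $(x,\gamma)$ is determined by $x$, $\gamma$ and $i_1,\dots,i_{r+m}$.*

*Suppose that $k+Nm<d$ and $0<\chi<1$. Then, for every method with $N$ queries, there is a chain on which the output $\hat x$ satisfies $\lambda(\hat x)<i_d$ with probability at least $1-\chi$.*

**Proof.** Put $r_n=k+nm$ and start with any chain $\mathbf i^0$. For $n=1,\dots,N+1$, let $X^n$ be the $n$th query point in the run on $\mathbf i^{n-1}$, where $X^{N+1}$ means the output. Choose an integer $l_n$ with
$$\mathbb P(\lambda(X^n)>l_n)\le\frac{\chi}{N+1}.$$
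Let $\mathbf i^n$ agree with $\mathbf i^{n-1}$ in its first $r_{n-1}$ entries, and let all its later entries exceed $l_n$.

With probability at least $1-\chi$, we have $\lambda(X^n)\le l_n$ for all $n$. Fix such a seed. We claim that, for each $n\le N+1$, the runs on $\mathbf i^{n-1},\dots,\mathbf i^{N+1}$ have the same first $n-1$ answers.

This is trivial for $n=1$. If it holds for some $n\le N$, then these runs make the same $n$th query, at the point $X^n$. The chains $\mathbf i^n,\dots,\mathbf i^{N+1}$ share their first $r_n$ entries, and their entry number $r_{n-1}+1$ exceeds $\lambda(X^n)$. By (L), they give the same $n$th answer. This proves the claim.

The run on $\mathbf i^{N+1}$ therefore outputs $X^{N+1}$. Since $r_N<d$, the last entry of that chain exceeds $l_{N+1}\ge\lambda(X^{N+1})$. ∎

**Example 4.1.** Let $E=\ell_q$. For a chain $\mathbf i$, write $x[j]=x_{i_j}$. Let $v_j$ be the unit vector with index $i_j$, and set $v_{d+1}=v_1$. Put
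$$H=d^{-1/q},\qquad\tau=\frac H{4d},\qquad z_j=H-(j-1)\tau,\qquad\varphi(a)=\min\{(a-\tau)^+,H\}.$$
Define
$$Gx=d\tau\,v_1+\sum_{j=1}^d\varphi(x[j])\,v_{j+1},\qquad Px=x+\sum_{j=1}^k(z_j-x[j])\,v_j.$$

Since $\varphi$ is $1$-Lipschitz, $G$ is nonexpansive. The mapping $P$ does not depend on the chain, and $I-P$ is a coordinate projection plus a constant. Thus $P$ is nonexpansive and is a $\kappa$-strict pseudocontraction for every $\kappa\le1$. Since $(1-\epsilon)^q\le1-\epsilon$, it has property (S) with $\mu=\bar\epsilon=1$.

We have $3H/4\le z_j\le H$ and $\varphi(z_j)=z_j-\tau$. Hence $z=\sum_jz_jv_j$ is a common fixed point of $G$ and $P$, and $\|z\|\le1$.

Let $\lambda(x)$ be the least nonnegative integer such that $|x_i|\le\tau/2$ for all $i>\lambda(x)$. We claim that
$$\lambda(x)<i_d\quad\Longrightarrow\quad\|x-Px\|+k\|x-Gx\|\ge\tfrac12(k/d)^{1/q}. \tag{17}$$
Indeed, let $w=x-Gx$. Since $\varphi(x[d])=0$, we have $x[1]=H/4+w[1]$. Also $x[j+1]\le x[j]^++w[j+1]$ for $j<d$. By induction and Hölder's inequality,
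$$x[j]\le H/4+k^{1-1/q}\|w\|,\qquad j\le k.$$
So $z_j-x[j]\ge H/2-k^{1-1/q}\|w\|$ for all $j\le k$. This gives $\|x-Px\|\ge k^{1/q}H/2-k\|w\|$, which is (17).

Let $\mathcal P_q$ be the class of problems (1) on $\ell_q$ in which $A$ is $m$-accretive, $I-B$ is nonexpansive, $T$ has property (S) with $\mu=\bar\epsilon=1$, and some solution has norm at most $1$. By Corollary 3.1, $O(1/(st^{q-1}))$ queries suffice on this class.

**Theorem 4.1.** *Let $1<q<\infty$, $0<s\le t\le1/18$ and $0<\chi<1$. Put*
$$\Lambda=\frac1{s\,t^{q-1}},\qquad c_q=\frac1{8\cdot9^q},$$
*and consider any method with $N$ queries.*

(a) *If $N\le c_q\Lambda$, there is a problem in $\mathcal P_q$ with $A=0$ on which the output fails to be an $(s,t)$-solution with probability at least $1-\chi$.*

(b) *If the method uses only $\gamma\le1$ and $N\le c_q\Lambda/\log_2(2\Lambda)$, the same holds for a problem in $\mathcal P_q$ with $B=0$.*

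**Proof.** Use Example 4.1 with $T=P$ and
$$k=\lfloor t/s\rfloor,\qquad d=\lfloor k(9t)^{-q}\rfloor.$$
Since $\lfloor a\rfloor>a/2$ for $a\ge1$, we have
$$d\ge2k,\qquad2c_q\Lambda<d\le\Lambda/9,\qquad(k/d)^{1/q}\ge9t. \tag{18}$$
In particular, $Nm\le c_q\Lambda$ implies $k+Nm<d$.

(a) Take $A=0$ and $B=I-G$, so that $M_1=G$. If $i_{r+1}>\lambda(x)$, then
$$Gx=d\tau v_1+\sum_{j\le r}\varphi(x[j])v_{j+1}.$$
Thus (L) holds with $m=1$. By Lemma 4.1, (17) and (18), there is a chain on which, with probability at least $1-\chi$,
$$\|\hat x-P\hat x\|+k\|\hat x-G\hat x\|\ge\tfrac92t. \tag{19}$$
For an $(s,t)$-solution, the left side is at most $t+ks\le2t$. This proves (a).

(b) Take $A=I-G$ and $B=0$. The operator $A$ is $m$-accretive, and $y=J_\gamma^Ax$ is the unique solution of
$$y=\frac{x+\gamma Gy}{1+\gamma}.$$
Put $m=\lceil\log_2(8d)\rceil$. By (18), $m\le\log_2(2\Lambda)$.

To verify (L), let $\gamma\le1$, $k\le r\le d-m$ and $i_{r+1}>\lambda(x)$. For $r<j\le d$,
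$$y[j]\le\tfrac12\tau+\tfrac12\varphi(y[j-1]).$$
Since $\varphi\le H$, induction gives $\varphi(y[j])\le(2^{r-j}H-\tau/2)^+$. This vanishes for $j\ge r+m$, because $2H/\tau=8d$. Hence $Gy=G'y$, where
$$G'u=d\tau v_1+\sum_{j<r+m}\varphi(u[j])v_{j+1}.$$
The mapping $G'$ is nonexpansive and depends only on $i_1,\dots,i_{r+m}$. Since $y=J_\gamma^{I-G'}x$, property (L) follows.

Lemma 4.1 again gives (19). As $A$ is $2$-Lipschitz,
$$\|x-Gx\|=\|Ax\|\le\|AJ_1^Ax\|+2\|x-J_1^Ax\|=3\|x-J_1^Ax\|.$$
So for an $(s,t)$-solution, the left side of (19) is at most $t+3ks\le4t$. This proves (b). ∎

**Remark 4.1.** Taking $s=t$ shows that the worst-case order $n^{-1/q}$ in Theorem 3.2 is optimal. This is consistent with the $o(n^{-1/q})$ statement, because the hard problem depends on the tolerance.

For $q=2$, the operator $B=I-G$ in part (a) is $\frac12$-inverse strongly accretive. Those problems therefore satisfy all the assumptions of [5] on the space and the operators. For $1<q\le2$, so do the problems in part (b).

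For nonexpansive $T$ on $L_p$ with $p<2$, Lemma 2.1(b) gives property (S) only with exponent $2$. The next example shows that the resulting slower rate is also optimal.

**Example 4.2.** Let $E=L_p[0,1]$ with $1<p\le2$. For a chain $\mathbf i$, let $\omega_j$ be the Rademacher function with index $i_j$, and write $x[j]=\int x\omega_j$. Khintchine's inequality and duality give a constant $C_p\ge1$ such that
$$\Big(\sum_jx[j]^2\Big)^{1/2}\le C_p\|x\|. \tag{20}$$
Put $H=d^{-1/2}$, $\tau=H/(4d^2)$ and $z_j=H-(j-1)\tau$. Let $\mathbb E_r$ be conditional expectation given $\omega_1,\dots,\omega_r$.

Every function of $\omega_1,\dots,\omega_d$ can be written uniquely as $a+b\omega_j$, where $a$ and $b$ depend only on the other variables. Define
$$K_j(a+b\omega_j)=a+\operatorname{sign}(b)(|b|-\tau)^+\omega_j.$$
This changes a function by at most $\tau$ pointwise.

The mapping $K_j$ is nonexpansive. Indeed, fix the other variables. The difference of two functions then takes two values $a'\pm b'$. After applying $K_j$, these become $a'\pm\vartheta b'$ for some $\vartheta\in[0,1]$, and convexity of $|\cdot|^p$ applies.

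Let $\Sigma$ be the isometry that substitutes $\omega_{j+1}$ for $\omega_j$ for every $j$, where $\omega_{d+1}=\omega_1$. Let $\mathbb E'$ be conditional expectation given all Rademacher functions of index greater than $k$. Define
$$Gx=d\tau\,\omega_1+\Sigma K_1\cdots K_d\,\mathbb E_dx,\qquad Px=\mathbb E'x+\sum_{j\le k}z_j\omega_j.$$
Both mappings are nonexpansive, and $P$ does not depend on the chain. Both fix $z=\sum_jz_j\omega_j$, because $K_1\cdots K_dz=\sum_j(z_j-\tau)\omega_j$ and $\mathbb E'z=\sum_{j>k}z_j\omega_j$. Also $\|z\|_p\le\|z\|_2\le1$.

The Walsh coefficients of an integrable function tend to zero. Let $\lambda(x)$ be the least nonnegative integer such that every Walsh coefficient of $x$ involving a Rademacher index greater than $\lambda(x)$ has modulus at most $2^{-d}\tau$.

Suppose that $i_{r+1}>\lambda(x)$. For $j>r$, we have $\mathbb E_jx-\mathbb E_{j-1}x=b\omega_j$ with $|b|\le\tau$. Hence $K_j\mathbb E_jx=\mathbb E_{j-1}x$, and
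$$Gx=d\tau\,\omega_1+\Sigma K_1\cdots K_r\,\mathbb E_rx. \tag{21}$$
The right side depends only on $x$ and $i_1,\dots,i_{r+1}$. So (L) holds with $m=1$ for $A=0$, $B=I-G$ and $T=P$.

Now let $\lambda(x)<i_d$. By (21) with $r=d-1$, we have $(Gx)[1]=d\tau$. Also $|(Gx)[j+1]-x[j]|\le d\tau$ for $j<d$. Summing and using (20), we obtain
$$x[j]\le jd\tau+\sum_{l\le j}|(x-Gx)[l]|\le H/4+C_p\sqrt k\,\|x-Gx\|,\qquad j\le k.$$
For $j\le k$ we have $(Px-x)[j]=z_j-x[j]$ and $z_j\ge3H/4$. A second use of (20) gives
$$C_p\big(\|x-Px\|+k\|x-Gx\|\big)\ge\tfrac12(k/d)^{1/2}. \tag{22}$$

**Theorem 4.2.** *Let $1<p<\infty$ and $q=\max\{p,2\}$. Consider pairs of nonexpansive self-mappings $S_1,S_2$ of $L_p[0,1]$ with a common fixed point in the unit ball, where a query at $x$ returns $(S_1x,S_2x)$. There are positive constants $t_p,c,C$, depending only on $p$, such that the following hold for $0<s\le t\le t_p$.*

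(a) *Algorithm 1 finds $x$ with $\|x-S_1x\|\le s$ and $\|x-S_2x\|\le t$ using at most $C/(st^{q-1})$ queries.*

(b) *For every $\chi\in(0,1)$, every method with at most $c/(st^{q-1})$ queries fails to find such a point, on some pair, with probability at least $1-\chi$.*

**Proof.** For (a), apply Lemma 2.1(b) and Corollary 3.1 with $A=0$, $B=I-S_1$, $T=S_2$ and $x_1=0$.

For (b) with $p\le2$, use Example 4.2. The proof of Theorem 4.1(a) applies with $q=2$, with (22) in place of (17), and with $(C_ps,C_pt)$ in place of $(s,t)$.

For $p>2$, normalized indicators of disjoint intervals give a linear isometry $\iota:\ell_p\to L_p$. Averaging over these intervals gives a linear contraction $\psi:L_p\to\ell_p$ with $\psi\iota=I$. Take $G$ and $P$ from Example 4.1, and put $S_1=\iota G\psi$ and $S_2=\iota P\psi$. Both fix $\iota z$.

A method for $(S_1,S_2)$ with output $\hat x$ yields a method for $(G,P)$ with the same number of queries and with output $\psi\hat x$. Since $\psi$ is a contraction, neither residual increases. Theorem 4.1(a) completes the proof. ∎

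## 5. Conclusions

When the constraint set contains the domain of $A$, the strong convergence theorem of Luo, Tan and Li holds without any convexity of the norm. With the parameters of Corollary 3.1, their algorithm reaches residuals $s\le t$ in $O(1/(st^{q-1}))$ steps. On the class $\mathcal P_q$, no choice of inertia, and no other oracle method, improves this order. For two nonexpansive mappings on $L_2[0,1]$, the optimal cost is of order $1/(st)$, the product of the costs of the two separate problems.

Two questions remain. For $q<2$ and inverse strongly accretive $B$, our lower bound loses a logarithm and restricts the resolvent parameter. The regime $t<s$ is settled here only for nonexpansive pairs on $L_p[0,1]$, where it follows from Theorem 4.2 by exchanging the two mappings.
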